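# Age of Information Against an Oblivious Adversary: How Much Randomness Does the Scheduler Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station updates $N\ge2$ users over $T$ slots. An adversary, which knows the scheduling algorithm but does not observe its execution, blocks one user in each of at most $\alpha T$ slots. Randomized scheduling is known to lower the age of information in this system, and we ask how much randomness it needs. We give the base station only a secret key, uniform on $M$ values. Without feedback, we find the minimax age in closed form for all $N$, $M$ and $0<\alpha<1$, up to an additive term that is bounded in $T$. In the leading term, $N^2$ keys are always as good as unlimited randomness, and fewer keys are not when $\alpha\le 1/N$. With acknowledgments, the threshold is $N$ keys for every $\alpha$. With sub-carriers and no feedback, the age stays bounded if and only if $M$ grows at least linearly in $T$.

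## I. Introduction

In monitoring and control applications, a receiver benefits from an update only while the update is recent. The *age of information*, introduced in [1] and surveyed in [2], measures this directly. When a base station (BS) shares one channel among several users, the age favors regular service, and deterministic algorithms are optimal in symmetric networks with stationary channels [3]. A jammer, however, can exploit a regular schedule. This paper determines how much randomness is needed to prevent that.

References [4], [5] study an interferer that degrades the link, and [6] studies a jammer that delays updates. Reference [7] studies competitive ratios when an unconstrained adversary selects the channel states.

Our starting point is the model of Banerjee and Ulukus [8], in which the adversary may block $\alpha T$ of $T$ slots. They show that the age is at least $\alpha^2T/2$ for deterministic algorithms and at least $\alpha^2T/(2N)$ for randomized ones. Against a BS that draws a uniform user in every slot, they show that the worst attack is one consecutive block on one user. The resulting age has leading term $\alpha^2T/(2N)$ [9, Eq. (19)]. They also show that random sub-carrier selection keeps the age bounded. References [9], [10] study equilibria among stationary algorithms, and [11] adds power control.

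The randomized algorithms in [8]–[11] use fresh randomness in every slot. Uniform scheduling, for example, consumes $T\log_2N$ bits. To our knowledge, the range between zero bits and $T\log_2N$ bits has not been studied for this model.

Limited randomness is a classical subject in coding against jammers [12] and in game theory [13]–[15]. The sampling argument of [13] would give an algorithm with $O(T/\epsilon^2)$ possible schedules, for fixed $N$, whose age is within $\epsilon T$ of the optimum. It gives neither a key size independent of $T$ nor a converse.

We let the BS choose uniformly among $M$ deterministic algorithms and, as in [8], let the adversary fix its attack in advance. Our main result, Theorem 1, gives the exact coefficient of $T$ in the minimax age of a BS without feedback. One algorithm attains it for all $\alpha$ simultaneously. When $\alpha\le1/N$, each additional key bit halves this coefficient until $2\log_2N$ bits are reached, and further bits do not change it. Theorem 2 shows that two alternating round robins with independent phases come within $5N$ of the unlimited-randomness optimum. Theorems 3 and 4 solve the corresponding problems with acknowledgments and with sub-carriers.

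## II. System Model and Problem Formulation

There are $N\ge2$ users and $T$ slots, and $0<\alpha<1$. We write $[n]=\{1,\dots,n\}$. An *$M$-key algorithm* $\pi$ is a list of schedules $s_1,\dots,s_M:[T]\to[N]$. The BS draws a key $k$ uniformly from $[M]$ and serves user $s_k(t)$ in slot $t$. Thus, $r$ random bits correspond to $M=2^r$. Like the algorithms proposed in [8], such an algorithm uses no feedback. We add feedback in Section IV.

The adversary knows $\pi$ but not $k$. It chooses a blocking sequence $\sigma:[T]\to\{0\}\cup[N]$, where $\sigma(t)$ is the blocked user and $0$ denotes silence. The sequence is *feasible* if it has at most $\alpha T$ nonzero entries. The update in slot $t$ is delivered if and only if $\sigma(t)\ne s_k(t)$.

The age of user $i$ under key $k$ is $A_{i,k}(t)=t-u$, where $u$ is the last slot before $t$ with a delivery to $i$, and $u=0$ if there is none. We study
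$$
\Delta^{\pi,\sigma}=\frac1{NMT}\sum_{i,k,t}A_{i,k}(t),\qquad 
\Delta^*(M)=\min_\pi\ \max_{\sigma\text{ feasible}}\Delta^{\pi,\sigma}. \tag{1}
$$
The order in (1) expresses that the algorithm is public and the key is secret.

We call the pair $(i,k)$ *starved* on a set of slots if, under key $k$, user $i$ receives nothing in those slots. If a pair is starved on all slots $t\le xT$, where $0\le x\le1$, then its age equals $t$ up to slot $\min\{\lfloor xT\rfloor+1,T\}$. Hence
$$
\sum_t A_{i,k}(t)\ge \frac{x^2T^2}{2}. \tag{2}
$$

We also write $\varphi(y)=\lfloor y\rfloor+(y-\lfloor y\rfloor)^2$. By convexity, $\varphi(\alpha N)$ is the maximum of $\sum_m x_m^2$ over $x\in[0,1]^N$ with $\sum_m x_m\le\alpha N$.

## III. Analysis of Age

We first give two attacks, and then an algorithm against which no attack does essentially better. In the first attack, the adversary bets on one key. Starving a user under that key requires blocking only the slots assigned to that user.

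**Lemma 1.** *For every $T$, $\Delta^*(M)\ge \dfrac{\varphi(\alpha N)\,T}{2NM}$.*

**Proof:** Fix an algorithm, a key $k$, and a vector $x$ attaining $\varphi(\alpha N)$. Order the users uniformly at random as $i_1,\dots,i_N$. Block user $s_k(t)$ in slot $t$ if $s_k(t)=i_m$ for some $m$ with $t\le x_mT$. The expected number of blocked slots is $\sum_m\lfloor x_mT\rfloor/N\le\alpha T$, so some ordering gives a feasible sequence. For that ordering, each pair $(i_m,k)$ is starved on $t\le x_mT$, and (2) gives the bound. ∎

In the second attack, the adversary starves one user under several keys. When $M>N$, different keys must sometimes serve the same user, so a single blocked slot can act against several keys.

To quantify this saving, let $K=\max\{M,N\}$ and write $K/N=d+\theta$, with $d$ an integer and $0\le\theta<1$. For $0\le m\le K$, define
$$
c_m=1-(1-\theta)\frac{\binom{K-m}{d}}{\binom Kd}-\theta\,\frac{\binom{K-m}{d+1}}{\binom K{d+1}}. \tag{3}
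$$
We will see that $c_m$ is the fraction of slots needed to keep $m$ pairs starved. We have $c_0=0$, $c_1=1/N$ and $c_K=1$. By Pascal's rule, the increments are
$$
w_m=c_m-c_{m-1}=\binom{K-m}{d-1}\left[\frac{1-\theta}{\binom Kd}+\frac{\theta\,(K-m-d+1)}{d\binom K{d+1}}\right]. \tag{4}
$$
They are nonnegative and nonincreasing, so $c_m$ is concave and $c_m\le m/N$. Define
$$
W=\max\Big\{\sum_{m=1}^Kx_m^2\ :\ 1\ge x_1\ge\dots\ge x_K\ge0,\ \ \sum_{m=1}^Kw_mx_m\le\alpha\Big\}. \tag{5}
$$
If $M\le N$, then $c_m=m/N$ and $W=\varphi(\alpha N)$.

**Lemma 2.** *For every $T$, $\Delta^*(M)\ge \dfrac{WT}{2NM}$.*

**Proof:** For $M\le N$, this is Lemma 1. Let $M>N$, fix an algorithm, and let $x$ attain (5). Put $n(t)=|\{m:t\le x_mT\}|$.

Choose a uniform user $i$ and, independently, a uniform ordering $k_1,\dots,k_M$ of the keys. In slot $t$, block $i$ if at least one of the keys $k_1,\dots,k_{n(t)}$ serves $i$. Then $(i,k_m)$ is starved on $t\le x_mT$. By (2), every outcome of these choices gives age at least $WT/(2NM)$. It remains to find a feasible outcome.

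Fix $t$, put $n=n(t)$, and let $z_i$ be the number of keys that serve user $i$ in slot $t$. The adversary is silent in this slot with probability
$$
\frac1N\sum_{i=1}^N\binom{M-z_i}{n}\Big/\binom Mn,\qquad\text{where }\sum_i z_i=M.
$$
The function $z\mapsto\binom{M-z}{n}$ is convex on $\{0,\dots,M\}$. The sum is therefore smallest when $\theta N$ of the $z_i$ equal $d+1$ and the others equal $d$. Since $\binom{M-z}{n}/\binom Mn=\binom{M-n}{z}/\binom Mz$, the probability of silence is at least $1-c_n$. Hence the expected number of blocked slots is at most
$$
\sum_tc_{n(t)}=\sum_mw_m\lfloor x_mT\rfloor\le\alpha T,
$$
and some outcome is feasible. ∎

For the upper bounds, we divide time into frames of $P$ slots. For each complete frame $f$, let $S_f\subseteq[N]\times[M]$ be the set of pairs starved on that frame. The next lemma is a frame-level version of the expansion into trains in [8]. It uses only the definition of age, so it also holds in the models of Section IV.

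**Lemma 3.** *For every algorithm, blocking sequence and frame length $P$,*
$$
\Delta^{\pi,\sigma}\le2P+\frac{P^2}{NMT}\sum_{f\le g}|S_f\cap S_{f+1}\cap\dots\cap S_g|, \tag{6}
$$
*and consequently*
$$
\Delta^{\pi,\sigma}\le\frac{5P}2+\frac{P^2}{2NMT}\sum_{f,g}|S_f\cap S_g|. \tag{7}
$$

**Proof:** Let slot $t$ lie in frame $g+1$, which may be incomplete. Let $\rho$ be the number of $f\le g$ with $(i,k)\in S_f\cap\dots\cap S_g$. Either $\rho=g$, or the pair has a delivery in frame $g-\rho$. In both cases $A_{i,k}(t)\le(\rho+2)P$. Summing over $i$, $k$ and $t$ gives (6).

The sum in (6) is at most $\frac12\sum_{f,g}|S_f\cap S_g|+\frac12\sum_f|S_f|$. Since $\sum_f|S_f|\le NMT/P$, we obtain (7). ∎

We now describe the algorithm. A *pattern* is a map $p:[M]\to[N]$ that assigns $\lfloor M/N\rfloor$ or $\lceil M/N\rceil$ keys to each user. Let $P_0\le N^M$ be the number of patterns. The *pattern algorithm* cycles through all patterns, one per slot. In a slot with pattern $p$, key $k$ serves user $p(k)$.

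The next lemma shows that, within one cycle, the adversary must concentrate on a single user or on a single key, and must pay at least the price (3).

**Lemma 4.** *Suppose that $n$ pairs are starved on $P_0$ slots in which every pattern is used once. Then $n\le K$, and at least $c_nP_0$ of these slots are blocked.*

**Proof:** The set of patterns is invariant under permutations of the users and of the keys. If $M\ge2$, no pattern is constant. Hence, whenever $i\ne i'$ and $k\ne k'$, some pattern has $p(k)=i$ and $p(k')=i'$. The adversary cannot block both users in that slot, so $(i,k)$ and $(i',k')$ are not both starved. Any two starved pairs thus share a coordinate. It follows that all of them share a key, or all of them share a user.

If they share a key, then $n\le N$. That key serves one of the $n$ users in a fraction $n/N\ge c_n$ of the patterns, and all these slots must be blocked.

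If they share a user $i$, then $n\le M$, and every slot in which one of the $n$ keys serves $i$ must be blocked. For $M\le N$, patterns are injective, so these slots form a fraction $n/N=c_n$. For $M>N$, a uniform pattern assigns to $i$ a uniform $d$-subset of the keys with probability $1-\theta$, and a uniform $(d+1)$-subset otherwise. By (3), this subset meets the $n$ given keys with probability $c_n$. ∎

Before stating the main result, we solve (5). Let $j=\max\{m:c_m\le\alpha\}$, so that $j<K$. For $0\le a\le j<b\le K$, define
$$
F(a,b)=a+(b-a)\left(\frac{\alpha-c_a}{c_b-c_a}\right)^2. \tag{8}
$$

**Lemma 5.** $W=\max\{F(0,j+1),\,F(j,j+1),\,F(0,K),\,F(j,K)\}$.

**Proof:** We call a sequence *unimodal* if it is first nondecreasing and then nonincreasing. On any interval of indices, such a sequence attains its minimum at an endpoint.

By (4), $w_m$ is a product of positive affine functions of $m$ for $m\le K-d+1$, and vanishes afterwards. Thus $w$ is log-concave on its support. Also $w_{j+1}>0$, because $c_j<1$.

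*Step 1: extreme points.* The ordered vectors in (5) form a simplex. Its $m$th vertex consists of $m$ ones followed by zeros, and has cost $c_m$. The objective is convex, so it is maximized at a feasible vertex or at a point of cost $\alpha$ on an edge. A feasible vertex $a\le j$ has value $a\le F(a,K)$. On the edge joining vertices $a\le j$ and $b>j$, the point of cost $\alpha$ has $a$ ones, followed by $b-a$ entries equal to
$$
\lambda=\frac{\alpha-c_a}{c_b-c_a}, \tag{9}
$$
followed by zeros. Its value is $F(a,b)$. Hence $W=\max_{a\le j<b}F(a,b)$.

*Step 2: the choice of $b$.* Fix $a\le j$. For $m>a$, put $y_m=w_m(c_m+c_{m-1}-2c_a)$. The second factor is positive and concave. So $y$ is log-concave on its support and zero afterwards, and hence unimodal. By telescoping,
$$
\frac{(c_b-c_a)^2}{b-a}=\frac1{b-a}\sum_{m=a+1}^by_m,\qquad a<b\le K. \tag{10}
$$
Running averages of a unimodal sequence are unimodal. Indeed, when the average first drops, the current term is past the mode and below the average, so every later term also lowers the average. Thus (10) is unimodal in $b$. Since $F(a,b)-a$ equals $(\alpha-c_a)^2$ divided by (10), the function $F(a,\cdot)$ is maximized at $b=j+1$ or $b=K$.

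*Step 3: the choice of $a$.* Fix $b>j$ and put $u=b-a$, so that $b-j\le u\le b$. Let
$$
D(u)=c_b-c_{b-u},\qquad z(u)=\frac{c_b-\alpha}{D(u)},\qquad G(u)=u\,z(u)\,(2-z(u)).
$$
Then $F(a,b)=b-G(u)$, and it suffices to show that $G$ is unimodal. Define $h(u)=1-D(u-1)/D(u)$ and $e(u)=u\,h(u)$.

First, $h$ is nonincreasing. With $m=b-u+1$, we have $1/h(u)=\sum_{r=0}^{u-1}w_{m+r}/w_m$. Increasing $u$ adds a term to this sum and, by log-concavity, does not decrease the other terms.

Second, $e\ge1$ and $e$ is nondecreasing. Vandermonde's identity applied to (3) gives $D(u)=\sum_{r\ge1}\eta_r\binom ur$, with coefficients $\eta_r\ge0$ independent of $u$. Therefore
$$
e(u)=\frac{\sum_r r\,\eta_r\binom ur}{\sum_r\eta_r\binom ur}
$$
is a weighted mean of integers $r\ge1$. Passing from $u+1$ to $u$ multiplies the weight of $r$ by $1-r/(u+1)$. This factor decreases in $r$, so the mean cannot rise.

Now let $b-j<u\le b$, evaluate $h,e,z$ at $u$, and put $\beta=1-h>0$ and $\gamma=1-1/e\ge0$. Substituting $z(u-1)=z/\beta$ and $u-1=u(1-h/e)$ gives
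$$
G(u-1)-G(u)=\frac{uzh}{\beta^2}\,\big[\,2\beta\gamma-z(\beta+\gamma)\,\big].
$$
Thus $G(u)<G(u-1)$ if and only if $z<2\beta\gamma/(\beta+\gamma)$. The left side is nonincreasing in $u$. The right side is nondecreasing, because $\beta$ and $\gamma$ are. Once $G$ decreases, it therefore continues to decrease. Hence $G$ is unimodal, and $F(\cdot,b)$ is maximized at $a=0$ or $a=j$. ∎

We can now state the tradeoff between key size and age.

**Theorem 1.** *Let $N\ge2$, $M\ge1$ and $0<\alpha<1$. With $c_m$, $j$ and $F$ as above, put*
$$
v=\frac1M\max\{F(0,j+1),\,F(j,j+1),\,F(0,K),\,F(j,K)\}.
$$
*In the model without feedback, for every $T$,*
$$
\frac{vT}{2N}\ \le\ \Delta^*(M)\ \le\ \frac{vT}{2N}+\frac{5P_0}2.
$$
*The pattern algorithm, which depends on neither $\alpha$ nor $T$, satisfies the upper bound.*

**Proof:** By Lemma 5, $v=W/M$, so the lower bound is Lemma 2.

For the upper bound, run the pattern algorithm against any feasible $\sigma$, and use frames of length $P_0$. Let $n_f=|S_f|$. By Lemma 4, $n_f\le K$. For $m\in[K]$, put
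$$
x_m=\frac{P_0}T\,|\{f:n_f\ge m\}|.
$$
These numbers are nonincreasing and lie in $[0,1]$. Lemma 4 also gives
$$
\sum_mw_mx_m=\frac{P_0}T\sum_fc_{n_f}\le\alpha.
$$
Hence $x$ is feasible in (5), and
$$
\sum_{f,g}|S_f\cap S_g|\le\sum_{f,g}\min\{n_f,n_g\}=\frac{T^2}{P_0^2}\sum_mx_m^2\le\frac{T^2W}{P_0^2}.
$$
Inserting this into (7) completes the proof. ∎

Unlimited randomness corresponds to $v=\alpha^2$. The following corollary evaluates $v$ in three regimes.

**Corollary 1.**

1. *If $M\le N$, then $v=\varphi(\alpha N)/M$.*
2. *If $\alpha\le1/N$ or $M\ge N^2$, then $v=\alpha^2\max\{1,N^2/M\}$.*
3. *Fix $\alpha$, and let $N\to\infty$ with $M\ge N$ and $M/N\to\kappa<\infty$. Then $v\to\max\{\alpha^2,\xi\}$, where $\xi\in(0,1)$ solves*
$$
(1-\xi)^{\lfloor\kappa\rfloor}\big(1-(\kappa-\lfloor\kappa\rfloor)\,\xi\big)=1-\alpha. \tag{11}
$$

**Proof:** Part 1 was noted after (5).

For part 2, let $R=\max\{N^2,M\}$. By (10) with $a=0$, the sequence $c_m^2/m$ is unimodal on $[K]$. Its end values are $1/N^2$ and $1/K$, so $m\le Rc_m^2$ for all $m$. With $\lambda$ as in (9),
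$$
F(a,b)\le\big((1-\lambda)\sqrt a+\lambda\sqrt b\big)^2\le R\big((1-\lambda)c_a+\lambda c_b\big)^2=R\alpha^2.
$$
Conversely, $W\ge F(0,K)\ge M\alpha^2$. If $\alpha\le1/N$, the vector $(\alpha N,0,\dots,0)$ is feasible in (5), so also $W\ge N^2\alpha^2$.

For part 3, let $q(\xi)$ denote the left side of (11). It is continuous and strictly decreasing on $[0,1]$. By (3), $c_m=1-q(m/M)+o(1)$ uniformly in $m$, so $j/M\to\xi$. Both $c_j$ and $c_{j+1}$ are within $1/N$ of $\alpha$. By (8), the quantities $F(0,j+1)/M$, $F(j,j+1)/M$ and $F(j,M)/M$ therefore tend to $\xi$. Finally, $F(0,M)/M=\alpha^2$. ∎

The period $P_0$ can be exponentially large. With $N^2$ keys, a period of $2N$ is enough. Identify the users with $\mathbb Z_N$, and let the key be $(k_1,k_2)\in\mathbb Z_N^2$. The *two-phase algorithm* serves all users in cyclic order starting from $k_1$, then serves all users in cyclic order starting from $k_2$, and repeats.

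**Theorem 2.** *For every $T$ and every feasible $\sigma$, the two-phase algorithm has age at most $\dfrac{\alpha^2T}{2N}+5N$.*

**Proof:** Use frames of length $2N$. Suppose that user $i$ is blocked in $y'$ slots of the first half of frame $f$ and in $y''$ slots of the second half. Put $y_{i,f}=y'+y''$.

In each half, the slot in which $i$ is served is a bijective function of the corresponding key coordinate. Hence $i$ is starved on this frame under exactly $y'y''\le y_{i,f}^2/4$ keys. It follows that
$$
|S_f\cap S_g|\le\frac14\sum_i\min\{y_{i,f},y_{i,g}\}^2\le\frac14\sum_iy_{i,f}\,y_{i,g}.
$$
The sum over $f$ and $g$ is at most $\frac14\sum_i(\sum_fy_{i,f})^2\le\alpha^2T^2/4$. Now apply (7) with $P=2N$ and $M=N^2$. ∎

## IV. Modified System Models: Feedback and Sub-Carriers

We first let the BS learn, after each slot, whether its update was delivered. An $M$-key algorithm now chooses each user as a function of the key and the past acknowledgments. The adversary still fixes $\sigma$ in advance. We denote the minimax age by $\Delta^*_{ack}(M)$.

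**Theorem 3.** *For fixed $N$, $M$ and $\alpha$, as $T\to\infty$,*
$$
\Delta^*_{ack}(M)=\frac{\alpha^2T}{2\min\{M,N\}}+O(\sqrt T).
$$
*The same holds if the BS observes all past actions of the adversary, as in [10].*

**Proof:** Blocking one user in all slots $t\le\alpha T$ starves $M$ pairs on these slots. Alternatively, the adversary can simulate the BS with one fixed key and block each of its choices in these slots. This starves $N$ pairs, under either kind of feedback. By (2), the age is at least $K\alpha^2T/(2NM)=\alpha^2T/(2\min\{M,N\})$.

For the upper bound, use frames of length $P_0+L$, where $L=N+\lceil\sqrt T\rceil$. In the first $P_0$ slots of a frame, the BS runs through all patterns. In each of the last $L$ slots, it serves a user of largest age, which it can identify from the acknowledgments. Lemma 4 gives $|S_f|\le K$.

Suppose that $(i,k)\in S_f$, and consider the run with key $k$. Once a user receives an update in frame $f$, its age remains below that of user $i$ until the frame ends. It is therefore not selected again in the last $L$ slots. Hence at most $N-1$ of these slots carry a delivery, and the others are blocked.

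It follows that at most $\alpha T/(L-N)$ frames have $S_f\neq\emptyset$. By (7),
$$
\Delta^{\pi,\sigma}\le\frac{5(P_0+L)}2+\frac{K\alpha^2T}{2NM}\left(\frac{P_0+L}{L-N}\right)^2=\frac{K\alpha^2T}{2NM}+O(\sqrt T).\qquad∎
$$

Next, we consider the sub-carrier model of [8], without feedback. Each of the $M$ schedules specifies a user and one of $N_{sub}\ge2$ sub-carriers for every slot. The adversary blocks one sub-carrier in each of at most $\alpha T$ slots. We denote the minimax age by $\Delta^*_{sub}(M)$. The error term in the next theorem does not depend on $M$, so the key may grow with the horizon.

**Theorem 4.** *For all $M$, $T$ and $N_{sub}\ge2$,*
$$
\frac{\varphi(\alpha N)\,T}{2NM}\ \le\ \Delta^*_{sub}(M)\ \le\ \frac{\varphi(\alpha N)\,T}{2NM}+5N.
$$
*In particular, for fixed $N$ and $\alpha$, the minimax age is bounded in $T$ if and only if $M=\Omega(T)$.*

**Proof:** For the lower bound, use the attack of Lemma 1, blocking the sub-carrier that the chosen key uses in each attacked slot.

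For the upper bound, write the keys as distinct binary words of length $r=\max\{1,\lceil\log_2M\rceil\}$, so that $2^r\le2M$. Use frames of length $N$, and serve user $i$ in the $i$th slot of every frame. In frame $f$, use one of two fixed sub-carriers, selected by bit $f\bmod r$ of the key.

Let $B_i$ be the number of slots of user $i$, in complete frames, in which the adversary is active. Then $B_i\le T/N$ and $\sum_iB_i\le\alpha T$. Hence $\sum_iB_i^2\le\varphi(\alpha N)T^2/N^2$.

User $i$ can be starved on $\ell$ consecutive frames only if the adversary is active in all $\ell$ of its slots. For $\ell\le B_i$ there are at most $B_i-\ell+1$ such windows, and for larger $\ell$ there are none. Starvation on a given window prescribes $\min\{\ell,r\}$ distinct key bits, so it occurs under at most $1+2M2^{-\ell}$ keys. The sum in (6) is therefore at most $\sum_i\big[B_i(B_i+1)/2+2MB_i\big]$. This gives
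$$
\Delta^{\pi,\sigma}\le2N+\frac N{MT}\left[\frac{\varphi(\alpha N)T^2}{2N^2}+\frac{\alpha T}2+2M\alpha T\right]\le\frac{\varphi(\alpha N)T}{2NM}+5N.\qquad∎
$$

## V. Discussion

The three models are easiest to compare when $\alpha\le1/N$. For fixed $M$, the table gives the limit, as $T\to\infty$, of the minimax age divided by $\alpha^2T/(2N)$.

| Model | Limiting ratio |
|---|---|
| No feedback | $\max\{1,\,N^2/M\}$ |
| Acknowledgments | $\max\{1,\,N/M\}$ |
| Sub-carriers, no feedback | $N^2/M$ |

In this range, acknowledgments halve the required key length, from $2\log_2N$ bits to $\log_2N$ bits. Sub-carriers do not improve the leading term until $M$ exceeds $N^2$. The deterministic lower bound $\alpha^2T/2$ of [8] is asymptotically tight with acknowledgments, while the true value without feedback is $N$ times larger. A single round robin with a random starting user has only $N$ keys, so it loses a factor of at least $N$. By Theorem 2, a second independent starting user removes this loss.

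For a stronger adversary, fewer keys can suffice, because an attack on one key cannot last longer than the horizon. By Corollary 1, for fixed $\alpha$ and large $N$, the threshold is linear in $N$, and its constant is found by setting $\xi=\alpha^2$ in (11). For example, if $\alpha=1/2$, then $v\to\alpha^2$ if and only if $\kappa\ge22/9$. As a finite example, take $N=4$ and $\alpha=1/2$. For keys of $0,1,2,3,4$ bits, Theorem 1 gives $v=2,\ 1,\ 0.5,\ 0.255,\ 0.25$.

Theorem 1 also shows when the consecutive property of [8] survives. Against the pattern algorithm, one block on one user meets at most $\alpha T/P_0+2$ frames. It starves at most $M$ pairs in each of them and none elsewhere. By (7), it yields age at most $\alpha^2T/(2N)+O(1)$. It is therefore an optimal attack in the leading term exactly when $v=\alpha^2$. Otherwise, the adversary gains by blocking sparsely over a longer period, in the slots used by a subset of the keys.

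## VI. Conclusion

We determined how the age of information under a constrained, oblivious adversary depends on the size of a uniform secret key. Without feedback, we found the leading term for every key size. In this term, $2\log_2N$ bits replace the $T\log_2N$ bits of uniform scheduling, and that many are necessary when $\alpha\le1/N$. With acknowledgments, $\log_2N$ bits are necessary and sufficient. With sub-carriers and no feedback, bounded age requires $\log_2T-O(1)$ bits, and this many suffice. Our upper bounds rely on the adversary not observing the transmissions. We have not treated an adversary that can learn the key by listening.
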